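\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\F}{\mathbf F}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmin}{r_{\min}}

\title{\textbf{Fund Separation and a Polynomial-Time Approximation Scheme for
Value-at-Risk Constrained Portfolio Optimization in Factor Models}}
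\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Difference-of-convex algorithms for Value-at-Risk (VaR) constrained portfolio
selection converge to stationary points, while exact convex reformulations need
special distributions. This paper proves a global guarantee for factor models with
any number of assets. The numbers of factors, regimes and linear side constraints
are fixed. Within each regime, the specific returns are independent of each other
and of the factors. All laws are given as finite lists of atoms, and nothing is
assumed about their shape. For every fixed $\eps>0$, a deterministic
polynomial-time algorithm takes an instance that is feasible at level $\alpha$ and
returns a portfolio whose expected return is at least the global optimum and which
misses the VaR threshold with probability at most $\alpha+\eps$. Neither the
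threshold nor the linear constraints are relaxed. The result rests on a fund
separation theorem: up to $\eps$ in Kolmogorov distance, every portfolio can be
replicated by a bounded number of funds from a menu of polynomial size. The method
also gives an approximation scheme for the stochastic knapsack problem with
arbitrary finitely supported independent sizes, which relaxes the overflow
probability but not the capacity. The degree of the polynomial is large. We show
that it must grow with $1/\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and that none
of the three fixed numbers can be part of the input unless
$\mathrm P=\mathrm{NP}$.

\medskip\noindent
\textbf{Keywords}: Approximation Scheme; Chance-Constrained Programming; Factor
Model; Fund Separation; Stochastic Knapsack; Value-at-Risk

\smallskip\noindent
\textbf{Mathematics Subject Classification (2020)}: 60G50; 68W25; 90C15; 90C26; 91G10
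\end{abstract}

\section{Introduction}

``My ventures are not in one bottom trusted'' [William Shakespeare, \emph{The
Merchant of Venice}]. The merchant relies on the oldest argument of portfolio
theory: separate ventures fail separately. This paper shows that such independence
also has a computational value. If the assets depend on each other only through a
fixed number of common factors, then the non-convex Value-at-Risk (VaR) portfolio
problem can be solved globally in polynomial time, up to any fixed tolerance in the
probability level.

We first recall the problem and what existing methods guarantee. We then introduce
the return model and review earlier approximation schemes. The introduction ends
with a summary of the contributions.

\subsection{The Value-at-Risk Constraint and the Limitations of Local Methods}

Let $\bxi$ be the random return vector of $n$ assets, with mean $\bmu$, and let
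$\Delta:=\{\w\in[0,1]^n:\sum_iw_i=1\}$. For a threshold $\rmin$ and a level
$\alpha$, the VaR constrained problem in chance-constrained form is
\begin{equation}\label{eq:basic}
\underset{\w\in\Delta}{\text{maximize}}\ \ \bmu^\top\w
\qquad\text{subject to}\qquad
\pi(\w):=\PP(\w^\top\bxi<\rmin)\le\alpha .
\end{equation}
We call $\pi(\w)$ the shortfall probability. For elliptical returns and
$\alpha\le1/2$ the problem is convex [cf.\ Henrion (2007)]. For a general finite set
of scenarios it is NP-hard [cf.\ Benati and Rizzi (2007)].

Thormann, Vuong and Zemkoho (2024) set the elliptical model aside because observed
returns are skewed and heavy-tailed. Building on Wozabal (2012), they treat the
scenario problem with a boosted difference-of-convex algorithm and establish
convergence to a Karush--Kuhn--Tucker point. They observe that the global solution
can be missed, and they name local optima, sparsity constraints and transaction
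costs as topics for further work. Other recent difference-of-convex methods also
come with local guarantees [cf.\ Wang et al.\ (2023); Li et al.\ (2026); Nguyen
(2026)]. Bounding schemes and integer programming give global certificates, but no
polynomial running time [cf.\ Pang and Leyffer (2004); Babat et al.\ (2018)]. This
leaves the question whether many assets, arbitrary marginal laws, a global
guarantee and polynomial time are compatible.

\subsection{Portfolio Optimization under Systematic and Specific Risk}

We place no restriction on the shape of the laws. The structure that we use is the
usual division of risk into a systematic and a specific part.

\begin{defi}[Factor Model]\label{def:model}
Let $Z\in\{1,\dots,K\}$ be a random regime. The returns follow a \textbf{factor
model} with $K$ regimes and $m\ge0$ factors if, given $Z=z$,
\[
\bxi=\mathbf B_z\mathbf f+V\cdot(X_1,\dots,X_n)^\top ,
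\]
where $\mathbf B_z\in\Q^{n\times m}$, and the pair $(\mathbf f,V)\in\R^m\times\R$
and the variables $X_1,\dots,X_n$ are mutually independent. Their conditional laws
may depend on $z$. All laws are given as finite lists of rational atoms and
probabilities.
\end{defi}

The common volatility $V$ may depend on the factors $\mathbf f$ in any way.
Independent returns are the case $K=1$, $m=0$, $V=1$. Even then, the number of
joint scenarios is in general exponential in $n$.

To include position limits, costs and sparsity, we generalize \eqref{eq:basic}. Let
$\cW:=\prod_i[\ell_i,u_i]$ be a rational box, and let
$G_s(\w):=\sum_ig_{si}(w_i)$ for $s=0,\dots,q$. Each asset has finitely many
rational \emph{knots} in $[\ell_i,u_i]$, including both ends. Each $g_{si}$ is
lower semicontinuous, has rational data, and is affine on the open intervals between
consecutive knots. We are also given rational \emph{defects} $\gamma_s\ge0$ such
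that
\begin{equation}\label{eq:defect}
g_{si}\Bigl(\sum_j\lambda_jy_j\Bigr)\le\sum_j\lambda_j\,g_{si}(y_j)+\gamma_s
\end{equation}
for all $i$ and all convex combinations in $[\ell_i,u_i]$. The general problem is
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
\underset{\w\in\cW}{\text{minimize}}\ \ G_0(\w)
\qquad\text{subject to}\qquad
\pi(\w)\le\alpha,\qquad G_s(\w)\le0\quad(s=1,\dots,q).
\end{equation}
Its encoding length, together with that of the tolerance $\eps$, is denoted by $L$.
Affine functions and proportional transaction costs have defect $0$, and the number
of assets held has defect $1$. Problem \eqref{eq:basic} has $q=2$, and all its
defects are $0$.

\subsection{Independent Risks: Methods and Trade-offs}

Independence has long been used to construct safe convex approximations of chance
constraints, which may be conservative [cf.\ Nemirovski and Shapiro (2006)].
Approximation guarantees have mostly been studied for the stochastic knapsack
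problem, where the weights are binary and the threshold is a capacity [cf.\
Kleinberg et al.\ (2000); Goel and Indyk (1999)]. The closest results fall into two
groups.

The first group allows general laws but moves the threshold. Bhalgat et al.\ (2011)
and Li and Yuan (2013) relax the probability level and also enlarge the capacity by
a factor $1+\eps$. This does not control the probability of missing the original
threshold. An arbitrarily small shift can change that probability by a constant if
the law has atoms or is highly concentrated.

The second group keeps the threshold but restricts the laws. Daskalakis et al.\
(2014) minimize $\pi$ on the simplex up to an additive error $\eps$, for Bernoulli
variables whose probabilities are suitably bounded away from the extremes. De (2018)
keeps the knapsack capacity exact for Bernoulli sizes, for sizes with a common
support of constant cardinality, and for sizes of bounded kurtosis. To our
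knowledge, no polynomial-time scheme was known that keeps the threshold and allows
arbitrary laws, for either continuous or binary weights.

\subsection{Paper Contributions \& Outline}

Let $K$, $m$, $q$ and $\eps$ be fixed, and let the returns follow
Definition~\ref{def:model}. For every feasible instance of \eqref{eq:basic},
Theorem~\ref{thm:ptas} computes in polynomial time a portfolio $\hat\w\in\Delta$ with
\[
\pi(\hat\w)\le\alpha+\eps
\qquad\text{and}\qquad
\bmu^\top\hat\w\ge\max\{\bmu^\top\w:\ \w\in\Delta,\ \pi(\w)\le\alpha\}.
\]
The theorem also covers \eqref{eq:P}, with no loss in convex costs and constraints,
and with a loss of a bounded number of defects in the others.

The scheme is derived from a structural result. Classical fund separation replaces
all assets by a few funds, but only for special distributions or preferences [cf.\
Tobin (1958); Ross (1978)]. Theorem~\ref{thm:funds} gives an approximate version
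for every model of Definition~\ref{def:model}. It lists polynomially many systems of
$O(\eps^{-16})$ funds such that every portfolio can be replicated within one of
them. The replica can be required to have exactly the same budget, mean and factor
exposures, and its distribution function differs by at most $\eps$.

The proof uses several known ideas. Splitting independent summands into a Gaussian
and a compound Poisson part, at a scale set by a concentration inequality, is the
method of the uniform limit theorem of Kolmogorov (1956). Additive signatures and
the separate treatment of heavy items appear in Li and Yuan (2013). Grouping by
quantiles is familiar from bin packing [cf.\ Fernandez de la Vega and Lueker
(1981)], and our rounding step is of Shapley--Folkman type [cf.\ Starr (1969); Aubin
and Ekeland (1976)]. The new step is to leave the scales and the quantiles as
unknown real numbers. All but boundedly many weights are moved to known multiples of
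these numbers, which then become the holdings of the funds. Since they are never
rounded, the threshold does not have to move.

Section~\ref{sec:sig} describes the law of a portfolio by boundedly many sums.
Section~\ref{sec:alg} proves the two main theorems. Section~\ref{sec:app} applies
them to historical data, credit portfolios and the stochastic knapsack problem, and
proves the hardness results. The running time has a very large exponent, so the
contribution is a complexity result and not a practical solver.

\section{Portfolio Returns as Sums of Signatures}\label{sec:sig}

In this section, we attach to each position a vector of bounded length, its
signature. We then show that the sum of the signatures, together with boundedly many
individual positions, determines the law of the specific return up to $\eps$.

The Kolmogorov distance is $\rho(Y,Y'):=\sup_t|\PP(Y\le t)-\PP(Y'\le t)|$. It also
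bounds the difference of the probabilities of open half-lines. It does not increase
when the same affine map is applied to both variables, it is subadditive over
independent sums, and it is convex under mixing. The Wasserstein distance
$W_1(Y,Y')$ is the least value of $\E|Y-Y'|$ over all couplings, and it is also
subadditive over independent sums. Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP(Y\le t)\le\PP(Y'\le t+h)+W_1(Y,Y')/h\qquad(h>0).
\end{equation}
We need two published inequalities for independent variables $Y_1,\dots,Y_n$.

\begin{theo}[Esseen (1968)]\label{thm:esseen}
There is an absolute constant $A\in\mathbb N$ with the following property. If
$Y_i^*$ is an independent copy of $Y_i$, then for all $t\in\R$ and $\sigma>0$,
\[
\PP\Bigl(t\le\sum_iY_i\le t+\sigma\Bigr)
\le A\Bigl(\sum_i\E\min\bigl\{(Y_i-Y_i^*)^2/\sigma^2,\,1\bigr\}\Bigr)^{-1/2}.
\]
\end{theo}

\begin{theo}[Goldstein (2010)]\label{thm:goldstein}
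If $\sum_iY_i$ has finite variance $v>0$, then its $W_1$-distance from the normal
law with the same mean and variance is at most $v^{-1}\sum_i\E|Y_i-\E Y_i|^3$.
\end{theo}

Let the atom $c_{iz}$ be a median of $X_i$ given $Z=z$. Let $X_{1z},\dots,X_{nz}$ be
independent variables with the conditional laws of $X_i-c_{iz}$. Given $Z=z$, the
portfolio return has the law of
\begin{equation}\label{eq:decomp}
(\mathbf B_z^\top\w)^\top\mathbf f+V\cdot\Bigl(\sum_ic_{iz}w_i+\sum_iw_iX_{iz}\Bigr),
\end{equation}
where $(\mathbf f,V)$ is independent of the $X_{iz}$. We append to $G_0,\dots,G_q$
all entries of $\mathbf B_z^\top\w$, all sums $\sum_ic_{iz}w_i$, and the negatives
of these functions, each with defect $0$. The extended list has
$Q:=q+1+2K(m+1)$ members.

For a rational $\eps\in(0,1)$ we define, in this order,
\begin{gather}
T:=\lceil40/\eps\rceil,\qquad M:=\lceil2(8AT/\eps)^2\rceil,\qquad
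J:=\lceil4M/\eps\rceil,\qquad\kappa:=1+K(J+1),\notag\\
d:=K(2J+3)+Q\kappa,\qquad
\delta:=\Bigl(\frac{\eps}{4(d+M+1)}\Bigr)^2,\qquad
D(\eps):=\kappa+d+\lceil KM/\delta\rceil .\label{eq:const}
\end{gather}
None of these numbers depends on $n$ or on the laws. The number $D(\eps)$ is bounded
by a polynomial in $K$, $m$, $q$ and $1/\eps$, and it is $O(\eps^{-16})$ for fixed
$K$, $m$, $q$.

\begin{defi}[Profile, Classes and Pieces]
A \textbf{profile} is a vector
\[
\bth=\bigl(1,(\sigma_z,t_{z1},\dots,t_{zJ})_{z\le K}\bigr)\in\R^\kappa
\qquad\text{with all }\sigma_z\ge0 .
\]
The \textbf{classes} of regime $z$ are the distinct points among
$t_{z1},\dots,t_{zJ}$ and the open intervals that remain when these points are
removed from $\R$. They are numbered from left to right.

The \textbf{breakpoints} of asset $i$ are its knots and the numbers
\[
\frac{j\sigma_z}{nx}\quad(j=-n,\dots,n),\qquad\frac{t_{zj}}x\quad(j=1,\dots,J),
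\]
for all regimes $z$ and all nonzero atoms $x$ of $X_{iz}$. The \textbf{pieces} of
asset $i$ are its breakpoints in $[\ell_i,u_i]$ and the open intervals between
consecutive ones.
\end{defi}

Since the first coordinate of $\bth$ is $1$, every breakpoint is a fixed rational
multiple of one coordinate of $\bth$.

\begin{defi}[Signature and Light Weights]
Fix a profile and a weight $y\in[\ell_i,u_i]$. The \textbf{jump event} is
$E_{iz}(y):=\{|yX_{iz}|>\sigma_z\}$. The \textbf{core} $C_{iz}(y)\in[-1,1]$ is $0$
on the jump event, and it is $0$ everywhere if $\sigma_z=0$. Otherwise it is
$yX_{iz}/\sigma_z$, rounded towards zero to a multiple of $1/n$.

The \textbf{signature} of $y$ lists, for every $z$, the mean and the variance of the
core and the \emph{class masses} $\PP(E_{iz}(y),\ yX_{iz}\in\Gamma)$ of all classes
$\Gamma$. It is padded with zeros to length $K(2J+3)$. The weight $y$ is
\textbf{light} if
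\[
\psi_{iz}(y):=\PP(E_{iz}(y))+\E\,C_{iz}(y)^2\le\delta\qquad\text{for all }z .
\]
\end{defi}

As $y$ moves within a piece $I$, no product $yx$ changes its position relative to
the numbers $j\sigma_z/n$ and $t_{zj}$. Hence the jump event, the core and the class
of $yX_{iz}$ are the same for all $y\in I$. We may therefore speak of $E_{iz}(I)$,
of $C_{iz}(I)$, of the signature of $I$ and of light pieces. Two further properties
will be used.

\begin{itemize}
\item[(P1)] Let $y$ lie in the closure of $I$. By continuity,
$|yX_{iz}-\sigma_zC_{iz}(I)|\le\sigma_z/n$ outside $E_{iz}(I)$. On $E_{iz}(I)$, the
value $yX_{iz}$ lies in the closure of the class that it has for weights in $I$.
\item[(P2)] Each $\psi_{iz}(y)$ is a nondecreasing function of $|y|$, so the light
weights of an asset form an interval. Hence every convex combination of endpoints of
light pieces lies in the closure of a light piece.
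\end{itemize}

We now define \emph{the profile of a portfolio} $\w\in\cW$. If
$\sum_i\PP(w_iX_{iz}\ne0)\le M$, put $\sigma_z:=0$. Otherwise, by continuity, we can
choose $\sigma_z>0$ with
\begin{equation}\label{eq:scale}
\sum_{i=1}^n\E\min\bigl\{(w_iX_{iz})^2/\sigma_z^2,\,1\bigr\}=M .
\end{equation}
In both cases $\sum_i\psi_{iz}(w_i)\le M$. Thus the set $\cH$ of \emph{heavy}
assets, for which $w_i$ is not light, has at most $KM/\delta$ elements. The measure
$\sum_i\PP(E_{iz}(w_i),\ w_iX_{iz}\in\cdot\,)$ has mass at most $M$. Let $t_{zj}$ be
the quantile of order $j/J$ of its normalization, or $0$ if the measure vanishes.
Every open class then has mass at most $M/J\le\eps/4$ under this measure.

\begin{lemm}[Signatures Determine the Law]\label{lem:compare}
Let $\w\in\cW$ have profile $\bth$ and heavy set $\cH$, and let $I_i$ be the piece
that contains $w_i$. Let $w_i'=w_i$ for $i\in\cH$. For $i\notin\cH$, let $w_i'$ lie
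in the closure of a light piece $I_i'$. Sum the signatures of the $I_i$, and those
of the $I_i'$, over $i\notin\cH$. Suppose that, in regime $z$, the two sums differ
\begin{itemize}
\item[(a)] by at most $d\delta$ in the total mass of any set of classes, and
\item[(b)] by at most $2d\sqrt\delta$ in the mean and at most $d\delta$ in the
variance.
\end{itemize}
Then $Y:=\sum_{i=1}^nw_iX_{iz}$ and $Y':=\sum_{i=1}^nw_i'X_{iz}$ satisfy
$\rho(Y,Y')\le\eps$.
\end{lemm}

\begin{proof}
We drop the index $z$. Sums without a range run over $i\notin\cH$. Write $E_i$,
$C_i$ and $p_i:=\PP(E_i)$ for the objects of $I_i$, and use primes for those of
$I_i'$. By (a), both $\sum p_i$ and $\sum p_i'$ are at most $M+1$. Let
$Y_\cH,C,C',U,U'$ be \emph{independent} variables with the respective laws of
\[
\sum_{i\in\cH}w_iX_i,\qquad\sum C_i,\qquad\sum C_i',\qquad
\sum w_iX_i\mathbf 1_{E_i},\qquad\sum w_i'X_i\mathbf 1_{E_i'} .
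\]

(i) \emph{Separating cores and jumps.} We claim that
\begin{equation}\label{eq:separate}
W_1(Y,\,Y_\cH+\sigma C+U)\le2\sigma,\qquad
W_1(Y',\,Y_\cH+\sigma C'+U')\le2\sigma .
\end{equation}
By (P1), replacing $w_iX_i$ with $\sigma C_i+w_iX_i\mathbf 1_{E_i}$ for all
$i\notin\cH$ changes $Y$ by at most $\sigma$. Take independent variables
$\beta_i,\beta_i^*,\tilde C_i,\tilde U_i$ as follows. The first two are Bernoulli
with parameter $p_i$. The variable $\tilde C_i$ has the law of $C_i$ given $E_i^c$,
and $\tilde U_i$ has the law of $w_iX_i$ given $E_i$, with $\tilde U_i=0$ if
$p_i=0$. Then $(C_i,w_iX_i\mathbf 1_{E_i})$ has the law of
$((1-\beta_i)\tilde C_i,\beta_i\tilde U_i)$. Replacing $1-\beta_i$ with
$1-\beta_i^*$ keeps both marginal laws and makes the two entries independent. The
expected absolute change of the sum is at most
\[
\sigma\sum2p_i(1-p_i)\,\E|\tilde C_i|=2\sigma\sum p_i\,\E|C_i|
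\le2\sigma(M+1)\sqrt\delta\le\sigma .
\]
This proves the first inequality. The proof of the second is the same.

(ii) \emph{The cores.} Since $|C_i-\E C_i|\le2$, Theorem~\ref{thm:goldstein} places
$C$ within $W_1$-distance $2$ of the normal law with its mean and variance. This is
trivially true if the variance vanishes, and it holds for $C'$ as well. The distance
between two normal laws is at most the difference of their means plus the difference
of their standard deviations. By (b),
\begin{equation}\label{eq:cores}
W_1(C,C')\le4+2d\sqrt\delta+\sqrt{d\delta}\le5 .
\end{equation}

(iii) \emph{The jumps.} Put $\nu:=\sum\PP(E_i,\ w_iX_i\in\cdot\,)$, and define
$\nu'$ likewise. A Bernoulli and a Poisson variable with mean $p_i$ can be coupled
so that they differ with probability at most $p_i^2$ [cf.\ Le Cam (1960)]. Hence $U$
is within total variation distance $\sum p_i^2\le(M+1)\delta$ of the compound
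Poisson law with jump measure $\nu$. The same holds for $U'$ and $\nu'$.

Fix $t\in\R$. Exactly one class has a closure that meets both $(-\infty,t]$ and
$(t,\infty)$, and this class is open. Let $s_1$ be the total mass, for the pieces
$I_i$, of the classes whose closure lies in $(-\infty,t]$. Let $s_2$ be $s_1$ plus
the mass of that open class, so that $s_2-s_1\le\eps/4$. By (P1) and (a),
\[
s_1\le\nu(-\infty,t]\le s_2,\qquad
s_1-d\delta\le\nu'(-\infty,t]\le s_2+d\delta .
\]
Now add mass at $0$ to both measures until each has total mass $M+1$. This does not
change the compound Poisson laws. The added masses differ by at most $d\delta$, so
the normalized measures have Kolmogorov distance at most
$\eta:=(\eps/4+2d\delta)/(M+1)$. Sums of $k$ independent draws from them have
distance at most $k\eta$. Averaging over a Poisson number $k$ with mean $M+1$ gives
\begin{equation}\label{eq:jumps}
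\rho(U,U')\le\eps/4+2d\delta+2(M+1)\delta\le\eps/2 .
\end{equation}

(iv) \emph{Removing the shift.} Put $Y_1:=Y_\cH+\sigma C+U$ and
$Y_2:=Y_\cH+\sigma C+U'$. By \eqref{eq:separate}--\eqref{eq:jumps},
\[
W_1(Y,Y_1)\le2\sigma,\qquad\rho(Y_1,Y_2)\le\eps/2,\qquad W_1(Y_2,Y')\le7\sigma .
\]
If $\sigma=0$, we are done. Otherwise we apply \eqref{eq:markov} with $h=T\sigma$ to
the first and the third pair. Since $9/T\le\eps/4$, this yields
\[
\PP(Y\le t-2T\sigma)-\tfrac34\eps\ \le\ \PP(Y'\le t)\ \le\
\PP(Y\le t+2T\sigma)+\tfrac34\eps .
\]
If a variable $R$ has median $0$ and $R^*$ is an independent copy, then
$\PP(|R-R^*|\ge s)\ge\frac12\PP(|R|\ge s)$ for all $s>0$. This applies to every
$w_iX_i$. By \eqref{eq:scale}, the sum on the right of Theorem~\ref{thm:esseen} is
therefore at least $M/2$. Hence $Y$ lies in any given interval of length $2T\sigma$
with probability at most $2TA\sqrt{2/M}\le\eps/4$, which completes the proof.
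\end{proof}

\section{Fund Separation for Value-at-Risk Constrained Portfolio Optimization}
\label{sec:alg}

Lemma~\ref{lem:compare} lets us change the light weights freely as long as a bounded
number of sums are nearly preserved. This section uses that freedom to move every
portfolio into one of polynomially many subspaces of bounded dimension, and then
solves \eqref{eq:P} on each of them.

Both steps use a standard fact on hyperplane arrangements. A family of $N$ rational
affine functions on $\R^k$ has at most $(2N+1)^k$ sign patterns in $\{-,0,+\}^N$.
The patterns can be listed, each with a rational point that realizes it, by
inserting the functions one at a time and testing each extension with a linear
program.

\subsection{The Menu of Fund Systems}

\begin{defi}[Fund System]
A \textbf{fund system} is a rational matrix $\F$ with $n$ rows and at most one
nonzero entry in each row. Its columns are the funds, so no asset belongs to two
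funds. The portfolios of the system are the vectors $\F\x$.
\end{defi}

We begin with a version of the Shapley--Folkman lemma in which the rounded solutions
come from a short list that does not depend on the target. Its proof is the lifting
argument for mixed subdivisions [cf.\ Huber and Sturmfels (1995)].

Let $O_1,\dots,O_k$ be disjoint nonempty sets with $N$ elements in total, called
options. Let each option $o$ carry a vector $\mathbf v_o\in\Q^d$. A \emph{selection}
picks one option $o_i$ from each $O_i$. A \emph{mixture} is a vector
$\boldsymbol\lambda\ge0$ with $\sum_{o\in O_i}\lambda_o=1$ for all $i$, and its
\emph{total} is $\sum_o\lambda_o\mathbf v_o$.

\begin{lemm}[A Short List of Selections]\label{lem:list}
In $(N+1)^{2d}$ rounds of polynomial time, one can list at most $(N+1)^{2d}$
selections with the following property. For every mixture, there are a mixture
$\boldsymbol\lambda'$ with the same total and a listed selection $(o_i)$ such that
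$\lambda'_{o_i}=1$ for all but at most $d$ indices $i$.
\end{lemm}

\begin{proof}
Number the options $1,\dots,N$, and give option $o$ the cost $\tau^o$, where $\tau$
is an indeterminate. Polynomials in $\tau$ are ordered by their values at small
positive $\tau$. For each set $\mathcal T$ of at most $2d$ options, look for a
vector $\mathbf y$ of polynomials such that $\tau^o-\mathbf y^\top\mathbf v_o$ is
constant on each $\mathcal T\cap O_i$. This is one rational linear system for each
of the powers $\tau,\dots,\tau^N$. If there is a solution, take any one, and list a
selection that minimizes $\tau^o-\mathbf y^\top\mathbf v_o$ on each $O_i$.

Given a mixture, consider the linear program that minimizes
$\sum_o\tau^o\lambda_o$ over all mixtures with the same total. Its columns are
$(\mathbf e_i,\mathbf v_o)\in\Q^{k+d}$ for $o\in O_i$. For each $\tau>0$ it has an
optimal basis, that is, a basis of the column space that supports a feasible
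solution and has nonnegative reduced costs. Some basis $\mathcal B$ is optimal along
a sequence $\tau\downarrow0$. Let $\boldsymbol\lambda'$ be its solution. The reduced
cost of $o\notin\mathcal B$ is $\tau^o$ minus a linear combination of the powers
$\tau^b$ with $b\in\mathcal B$. It is a nonzero polynomial, and hence it is positive
in our order.

The basis meets every $O_i$ and has at most $k+d$ elements. Thus at most $d$ of the
sets $O_i$ contain more than one basic option. The basic options in these sets form
a set $\mathcal T$ with $|\mathcal T|\le2d$. The system for $\mathcal T$ is
solvable, because the basic columns are linearly independent.

Let $\mathbf y$ be any solution, and let $a_i$ be the common value of
$\tau^o-\mathbf y^\top\mathbf v_o$ on $\mathcal B\cap O_i$. Every column is a
combination of basic columns, so $\tau^o-a_i-\mathbf y^\top\mathbf v_o$ is the
reduced cost of $o\in O_i$. If $O_i$ contains a single basic option, this option is
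therefore the unique minimizer on $O_i$. It belongs to the selection listed for
$\mathcal T$, and $\boldsymbol\lambda'$ gives it weight $1$.
\end{proof}

The profile of the portfolio to be replicated is not known in advance. To remove the
dependence on it, regard the breakpoints of all assets, the coordinates of $\bth$
and the number $0$ as linear functions of $\bth$. The \emph{type} of a profile is
the sign pattern of their pairwise differences. The type determines the order of the
$t_{zj}$, whether $\sigma_z=0$, and the position of each piece relative to each
breakpoint. It therefore determines all signatures and which pieces are light.

For a given type, let $O_i$ be the set of pairs $o=(I,e)$, where $I$ is a light
piece of asset $i$ and $e$ is an endpoint of $I$. A piece that is a point is its own
endpoint. We store $e$ as a formula $e_o(\bth)=a\theta_j$ with $a\in\Q$. If several
breakpoints coincide, we use the first in a fixed order.

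If $I$ is a knot, let $g_{si}^I$ be the constant value of $g_{si}$ there. Otherwise,
let $g_{si}^I$ be the affine function that agrees with $g_{si}$ between the two
knots that enclose $I$. By lower semicontinuity,
\begin{equation}\label{eq:lsc}
g_{si}=g_{si}^I\ \text{ on }I,\qquad g_{si}\le g_{si}^I\ \text{ on the closure of }I .
\end{equation}
Since the first coordinate of $\bth$ is $1$, we can write
$g_{si}^I(e_o(\bth))=\mathbf h_{so}^\top\bth$ with a vector
$\mathbf h_{so}\in\Q^\kappa$ that is the same for all profiles of the type. Let
$\mathbf v_o\in\Q^d$ consist of the signature of $I$ and the $Q$ vectors
$\mathbf h_{so}$.

\begin{algo}[Menu Construction]\label{alg:menu}
Go through all combinations of
\begin{enumerate}
\item a type of profile;
\item a set $\cH$ of at most $KM/\delta$ assets such that $O_i\ne\emptyset$ for all
$i\notin\cH$;
\item a selection $(o_i)_{i\notin\cH}$ listed by Lemma~\ref{lem:list};
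\item a set $\cE$ of at most $d$ assets outside $\cH$.
\end{enumerate}
For each combination, output the following matrix $\F$. It has $\kappa$ columns for
the coordinates of $\bth$, followed by the unit columns $\mathbf e_i$ for
$i\in\cH\cup\cE$. If $i\notin\cH\cup\cE$ and $e_{o_i}(\bth)=a\theta_j$, then
$F_{ij}:=a$. All other entries of the first $\kappa$ columns are zero.
\end{algo}

\begin{theo}[Fund Separation]\label{thm:funds}
Let the returns follow Definition~\ref{def:model}, and put $D:=D(\eps)$.
Algorithm~\ref{alg:menu} runs in time $(LD)^{O(D)}$ and outputs fund systems with at
most $D$ funds each. For every $\w\in\cW$, one of these systems contains a portfolio
$\w'\in\cW$ such that
\begin{itemize}
\item[(i)] $G_s(\w')\le G_s(\w)+D\gamma_s$ for $s=0,\dots,q$, and
\item[(ii)] $\rho(\w^\top\bxi,\ \w'^\top\bxi)\le\eps$.
\end{itemize}
\end{theo}

\begin{proof}
There are $(LD)^{O(1)}$ breakpoints, and hence $(LD)^{O(\kappa)}$ types. For each
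type, the $(LD)^{O(1)}$ options and their vectors can be computed from one rational
profile of that type. Each of the other three loops has length $(LD)^{O(D)}$. This
gives the running time. By \eqref{eq:const}, every output is a fund system with at
most $D$ columns.

Fix $\w\in\cW$ with profile $\bth$ and heavy set $\cH$, and use the type of $\bth$.
For $i\notin\cH$, the weight $w_i$ lies in a light piece $I_i$ and is a convex
combination of its endpoints. These combinations define a mixture
$\boldsymbol\lambda$. The signature part of its total is the sum of the signatures
of the $I_i$. Since $g_{si}^{I_i}$ is affine, \eqref{eq:lsc} also gives
\begin{equation}\label{eq:total}
\sum_o\lambda_o\,\mathbf h_{so}^\top\bth=\sum_{i\notin\cH}g_{si}(w_i).
\end{equation}
Lemma~\ref{lem:list} provides a mixture $\boldsymbol\lambda'$ with the same total,
a listed selection $(o_i)$, and a set $\cE$ with $|\cE|\le d$ such that
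$\lambda'_{o_i}=1$ for $i\notin\cH\cup\cE$. Define
\[
w_i':=w_i\quad(i\in\cH),\qquad
w_i':=\sum_{o\in O_i}\lambda_o'\,e_o(\bth)\quad(i\notin\cH).
\]
Then $\w'\in\cW$. Moreover, $\w'=\F\x$ for the matrix $\F$ of this combination,
where $\x$ consists of $\bth$ and the weights $w_i'$ with $i\in\cH\cup\cE$.

(i) By \eqref{eq:defect} and \eqref{eq:lsc}, every $i\notin\cH$ satisfies
\[
g_{si}(w_i')\le\sum_{o\in O_i}\lambda_o'\,\mathbf h_{so}^\top\bth
+\gamma_s\cdot\mathbf 1\{i\in\cE\}.
\]
The two mixtures have the same total, so \eqref{eq:total} also holds for
$\boldsymbol\lambda'$. Summing over $i$ gives $G_s(\w')\le G_s(\w)+d\gamma_s$ for
all $Q$ functions of the extended list. For the appended functions, this means
\begin{equation}\label{eq:exposure}
\mathbf B_z^\top\w'=\mathbf B_z^\top\w,\qquad
\sum_ic_{iz}w_i'=\sum_ic_{iz}w_i\qquad\text{for all }z .
\end{equation}

(ii) For $i\notin\cH\cup\cE$, let $I_i'$ be the piece of $o_i$. For $i\in\cE$,
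property (P2) provides a light piece $I_i'$ whose closure contains $w_i'$. The sum
of the signatures of the $I_i'$ arises from the signature part of the total of
$\boldsymbol\lambda'$ by at most $d$ replacements. Each one replaces an average of
light signatures with a single light signature. In a light signature, the mass of
any set of classes and the variance lie in $[0,\delta]$, and the mean lies in
$[-\sqrt\delta,\sqrt\delta]$. Hence Lemma~\ref{lem:compare} applies in every regime.

By \eqref{eq:decomp} and \eqref{eq:exposure}, given $(Z,\mathbf f,V)$, the two
portfolio returns have the laws of the images of $Y$ and $Y'$ under the same affine
map. Their conditional Kolmogorov distance is at most $\eps$, and averaging over
$(Z,\mathbf f,V)$ proves (ii).
\end{proof}

\begin{rema}[One Menu for All Investors]
Every portfolio is trivially a fund of its own. The content of
Theorem~\ref{thm:funds} is that the menu is short and is computed in advance. It
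depends neither on $\rmin$ and $\alpha$, nor on the regime probabilities, nor on the
laws of $(\mathbf f,V)$. Any linear function that occurs among the $G_s$ together
with its negative, both with defect $0$, is preserved exactly.
\end{rema}

\subsection{Global Guarantee in Polynomial Time}

Within a fund system there are boundedly many variables, but there may still be
exponentially many scenarios. We reduce their number by quantization. The
\emph{$N$-quantization} of a finitely supported law gives mass $1/N$ to each of its
quantiles of order $1/N,2/N,\dots,1$. It rounds the distribution function down to a
multiple of $1/N$, so its Kolmogorov error is at most $1/N$.

\begin{algo}[Approximation Scheme]\label{alg:ptas}
Put $D:=D(\eps/3)$ and $N:=\lceil3n/\eps\rceil$. Run Algorithm~\ref{alg:menu} with
tolerance $\eps/3$. For each fund system $\F$, do the following.
\begin{enumerate}
\item For each regime and each fund $j$, approximate the law of $\sum_iF_{ij}X_i$.
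To do so, add the assets of the fund one at a time, and take the $N$-quantization
after each addition.
\item In the vector $\F^\top\bxi$ of fund returns, replace these sums with
independent variables that have the approximating laws. Let $\hat\pi(\x)$ be the
shortfall probability of the holdings $\x$ in the resulting scenarios $\mathbf r$.
\item List the sign patterns of the functions $\mathbf r^\top\x-\rmin$, for all
scenarios, and $(\F\x)_i-b$, for all assets $i$ and their knots $b$. Keep the
patterns on which $\F\x\in\cW$ and $\hat\pi(\x)\le\alpha+2\eps/3$.
\item On the region of such a pattern, each $G_s(\F\x)$ agrees with an affine
function $\bar G_s(\x)$. Minimize $\bar G_0$ over the closure of the region, subject
to $\bar G_s\le D\gamma_s$ for $s=1,\dots,q$.
\end{enumerate}
Return $\hat\w:=\F\x$ for a solution of least value among all these linear programs.
If none of them is feasible, report that \eqref{eq:P} is infeasible.
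\end{algo}

\begin{theo}[Polynomial-Time Approximation Scheme]\label{thm:ptas}
Let the returns follow Definition~\ref{def:model}, and put $D:=D(\eps/3)$.
Algorithm~\ref{alg:ptas} runs in time $(LD)^{O(D^2)}$, which is polynomial in $L$
for fixed $K$, $m$, $q$ and $\eps$. It either reports correctly that \eqref{eq:P} is
infeasible, or it returns a rational portfolio $\hat\w\in\cW$ such that
\begin{itemize}
\item[(i)] $\PP(\hat\w^\top\bxi<\rmin)\le\alpha+\eps$,
\item[(ii)] $G_s(\hat\w)\le D\gamma_s$ for $s=1,\dots,q$, and
\item[(iii)] $G_0(\hat\w)\le G_0(\w)+D\gamma_0$ for every feasible point $\w$ of
\eqref{eq:P}.
\end{itemize}
\end{theo}

\begin{proof}
The funds share no assets, so the sums in Step~1 are independent within each regime.
Altogether, they undergo at most $n$ quantizations per regime. The properties of
$\rho$ give
\begin{equation}\label{eq:surrogate}
|\hat\pi(\x)-\pi(\F\x)|\le n/N\le\eps/3\qquad\text{for all }\x .
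\end{equation}
Each quantized atom is a possible value of a partial sum, so it has polynomial
encoding length. There are at most $LN^D$ scenarios and at most $D$ variables. Hence
there are $(LD)^{O(D^2)}$ sign patterns, which gives the running time. The linear
programs are bounded, since their objectives are affine in $\F\x\in\cW$.

Let $\x$ be feasible for one of the linear programs. A scenario with
$\mathbf r^\top\x<\rmin$ satisfies this strict inequality on the whole region of the
pattern. Thus $\hat\pi(\x)\le\alpha+2\eps/3$, and \eqref{eq:surrogate} gives (i).
Lower semicontinuity gives $G_s(\F\x)\le\bar G_s(\x)$ for $s=0,\dots,q$, and (ii)
follows.

Now let $\w$ be feasible for \eqref{eq:P}, and let $\w'=\F\x'$ be its replica from
Theorem~\ref{thm:funds}. Then $\pi(\w')\le\alpha+\eps/3$, so the pattern of $\x'$ is
kept by \eqref{eq:surrogate}. The point $\x'$ is feasible for the linear program of
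this pattern, with value $G_0(\w')\le G_0(\w)+D\gamma_0$. Hence the algorithm does
not report infeasibility, and (iii) holds.
\end{proof}

\begin{rema}[What Is Relaxed]
If all $g_{si}$ are convex, only the level $\alpha$ is relaxed. This covers
\eqref{eq:basic}, short positions within limits and proportional transaction costs.
If such an instance is feasible at level $\alpha-\eps$, a run at that level returns
a feasible point of \eqref{eq:P} that is at least as good as the optimum at level
$\alpha-\eps$. A bound on the number of assets held is exceeded by at most $D$,
whatever the value of $n$.
\end{rema}

\begin{rema}[Several Thresholds and Real Data]\label{rem:real}
Theorem~\ref{thm:funds} and the estimate \eqref{eq:surrogate} are uniform in the
threshold. Theorem~\ref{thm:ptas} therefore extends to any list of VaR constraints
on $\w^\top\bxi$ given in the input: Step~3 simply uses all thresholds. Furthermore,
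every linear program that is solved has $O(D)$ variables, so it can be solved by
enumerating active sets. For real data, the same bounds thus hold for the number of
arithmetic operations and comparisons, with $L$ the number of input entries.
\end{rema}

\section{Applications \& Limits of the Scheme}\label{sec:app}

We now apply Theorem~\ref{thm:ptas} in three settings, and then show that its main
restrictions cannot be dropped.

\subsection{Historical Data, Credit Portfolios and the Stochastic Knapsack Problem}

The first two applications share an observation. Suppose that a law is approximated
by a model of Definition~\ref{def:model}, in the sense that the shortfall
probabilities differ by at most $\eps/3$ on $\cW$. Run Algorithm~\ref{alg:ptas} on
this model at level $\alpha+\eps/3$ with tolerance $\eps/3$. Then the conclusions of
Theorem~\ref{thm:ptas} hold for the original law, with $D=D(\eps/9)$.

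\begin{coro}[Unknown Laws]
Let $K=1$, and let the loadings and the functions $G_s$ be known. Let
$(\mathbf f,V),X_1,\dots,X_n$ be independent with arbitrary laws, whose supports may
be infinite. Suppose that we have $S\ge c\,(n+\log(2/\zeta))/\eps^2$ independent
observations of $(\mathbf f,V,X_1,\dots,X_n)$, where $c$ is an absolute constant and
$0<\zeta<1$. For fixed $m$, $q$ and $\eps$, polynomially many arithmetic operations
then achieve the conclusions of Theorem~\ref{thm:ptas}, with $D=D(\eps/9)$, with
probability at least $1-\zeta$. They hold both for the true law and for the law of
the $S$ observed scenarios with equal probabilities.
\end{coro}

\begin{proof}
For a law of $\bxi$, let $\Xi$ be its largest deviation from the true law over all
open half-spaces of $\R^n$. For the empirical law of $S$ independent observations,
the Vapnik--Chervonenkis bound and the bounded differences inequality give
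\[
\E\,e^{t\Xi}\le\exp\bigl(tc'\sqrt{n/S}+t^2/(8S)\bigr)\qquad(t>0)
\]
with an absolute constant $c'$ [cf.\ Devroye and Lugosi (2001, Chapters 2--4)].

As the model we use the product of the $n+1$ empirical marginal laws. Following an
averaging argument of Hoeffding (1963), shift each of the $n+1$ series cyclically by
its own amount. Every such rearrangement is again an independent sample from the
true law, and the product law is the average of the empirical laws of all
rearrangements. Since $e^{t\Xi}$ is a convex function of the law, the displayed
bound holds for the product law too. By Markov's inequality, for a suitable $c$, the
product law and the scenario law both have $\Xi\le\eps/6$ with probability at least
$1-\zeta$. The observation above and Remark~\ref{rem:real} complete the proof.
\end{proof}

In credit risk, common drivers act on the default probabilities instead of being
added to the returns [cf.\ Gordy (2003)]. Monotonicity then reduces any number of
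states to a bounded number of regimes.

\begin{coro}[Monotone Drivers]
Let $\mathbf Z=(Z_1,\dots,Z_k)$ have independent, finitely supported real
coordinates. Given $\mathbf Z$, let the returns be independent, with finitely
supported laws that are listed in the input. Suppose that each
$\PP(\xi_i\le t\mid\mathbf Z=\mathbf z)$ is nonincreasing in every coordinate of
$\mathbf z$, and that all $\ell_i\ge0$. For fixed $k$, $q$ and $\eps$, the
conclusions of Theorem~\ref{thm:ptas} can be achieved in polynomial time, with a
number $D$ that depends only on $k$, $q$ and $\eps$.
\end{coro}

\begin{proof}
Generate each return by applying its conditional quantile function to its own
uniform variable. This coupling shows that, for $\w\ge0$, the probability
$\PP(\w^\top\bxi<\rmin\mid\mathbf Z=\mathbf z)$ is nonincreasing in every
coordinate. Under a change of law, the expectation of a monotone function with
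values in $[0,1]$ changes by at most the Kolmogorov distance. Hence replacing the
$Z_j$, one at a time, with their $\lceil3k/\eps\rceil$-quantizations changes
$\pi(\w)$ by at most $\eps/3$. The result is a factor model with $m=0$ and at most
$\lceil3k/\eps\rceil^k$ regimes.
\end{proof}

The third application concerns binary weights. It removes the distributional
assumptions of De (2018), at the price of a larger running time.

\begin{coro}[Stochastic Knapsack with Exact Capacity]
Let $n$ items have nonnegative rational profits and independent nonnegative sizes,
whose laws are arbitrary finite lists of rational atoms and probabilities. Let
$\mathrm{OPT}$ be the largest profit of a set of items whose total size exceeds a
given capacity $b\ge0$ with probability at most $\alpha$. For fixed $\eps$, one can
find in polynomial time a set with profit at least $(1-\eps)\,\mathrm{OPT}$ whose
total size exceeds $b$ with probability at most $\alpha+\eps$.
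\end{coro}

\begin{proof}
Let $\xi_i$ be the negative size of item $i$, and put $\rmin:=-b$. Let $G_0$ be the
negative profit, with $\gamma_0=0$, and let
$G_1(\w):=\sum_i\mathbf 1\{0<w_i<1\}$, with $\gamma_1=1$. Take $D$ from
Theorem~\ref{thm:ptas}, and put $k:=\lceil D/\eps\rceil$.

For each set $\mathcal G$ of at most $k$ items, define a box as follows. The weights
in $\mathcal G$ are fixed at $1$. If $|\mathcal G|=k$, every other item whose profit
does not exceed the least profit in $\mathcal G$ has the range $[0,1]$. All
remaining weights are fixed at $0$. Run Algorithm~\ref{alg:ptas}, and round its
output down if there is one. Since sizes are nonnegative, the overflow probability
remains at most $\alpha+\eps$. Return the most profitable set found.

Consider the run in which $\mathcal G$ consists of the $k$ most profitable items of
an optimal set, or of all its items if there are fewer. Before rounding, the profit
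is at least $\mathrm{OPT}$. At most $D$ weights are fractional, and each belongs to
an item with profit at most $\mathrm{OPT}/k$. Rounding thus loses at most
$\eps\cdot\mathrm{OPT}$.
\end{proof}

\subsection{Necessity of the Restrictions}

When all defects vanish, Algorithm~\ref{alg:ptas} solves the following
\emph{$\eps$-gap problem}: distinguish the instances that are feasible at level
$\alpha$ from those that are infeasible even at level $\alpha+\eps$. For their
Bernoulli laws, Daskalakis et al.\ (2014) obtain a running time whose degree does
not depend on $\eps$. We show that this cannot be expected for laws with six atoms.

We use two known hardness results. The $k$-SUM problem asks whether some $k$ of $n$
given integers, with distinct indices, sum to zero. It is $\mathrm W[1]$-hard with
parameter $k$ [cf.\ Downey and Fellows (1995); a target $t$ is removed by the map
$a\mapsto ka-t$]. Moreover, there is a rational $\eps_0\in(0,1)$ for which the
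following task is NP-hard [cf.\ Berman and Karpinski (1999)]. Given an integer $k$
and a graph with $n$ vertices and maximum degree $3$, decide whether its
independence number is at least $k$ or at most $k-\eps_0n$.

\begin{theo}[Limits of Approximability]\label{thm:hard}
\leavevmode
\begin{itemize}
\item[(i)] Unless $\mathrm{FPT}=\mathrm W[1]$, the $\eps$-gap problem for
\eqref{eq:basic} cannot be solved in time $h(1/\eps)\,L^{O(1)}$ with a computable
function $h$. This holds even for independent returns with at most six atoms each.
\item[(ii)] For some fixed $\eps>0$, the $\eps$-gap problem with linear constraints
is NP-hard as soon as any one of $K$, $m$ and $q$ is part of the input. The other
two may keep their values from $(K,m,q)=(1,0,2)$.
\end{itemize}
\end{theo}

\begin{proof}
(i) Let $a_1,\dots,a_n$ be an instance of $k$-SUM with $2\le k\le n$. Put
\[
u:=k\max_i|a_i|+1,\quad R:=k^3u,\quad H:=8knR^2,\quad
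b:=R+\frac1{4k},\quad p:=\frac1{100k^4}.
\]
Define independent nonnegative integer losses $\Lambda_i$ by
\[
\begin{array}{c|ccccc}
\text{value}&k^2u+a_i&(k^2-1)u-a_i&(k^2+k-1)u-a_i&R&H\\\hline
\text{probability}&p&p&p&2kp&p
\end{array}
\]
and $\Lambda_i=0$ otherwise. Put $\xi_i:=-k\Lambda_i$ and $\rmin:=-b$. With
$y_i:=kw_i$, a shortfall is the event $\sum_iy_i\Lambda_i>b$.

Consider first equal weights on a set $I$ of $k$ assets. A shortfall then means
$\sum_{i\in I}\Lambda_i\ge R+1$. Omitting the terms $\pm a_i$ from this sum gives
the \emph{base sum}, which is a multiple of $u$ and differs from the true sum by at
most $u-1$. Let $\alpha$ be the probability that the base sum exceeds $R$. It
depends only on $k$. A base sum above $R$ always gives a shortfall, and a base sum
below $R$ never does.

Suppose that the base sum equals $R$. One possibility is a single loss $R$, which is
no shortfall. Otherwise, all nonzero losses come from the first three columns. There
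must be $k$ of them, because $(k-1)(k^2+k-1)<k^3$. The second column must then occur
$k-1$ times as often as the third. Hence either all losses come from the first
column, or $k-1$ come from the second and one from the third. The shortfall
probability is therefore
\begin{equation}\label{eq:ksum}
\alpha+p^k\cdot\mathbf 1\Bigl\{\sum_{i\in I}a_i>0\Bigr\}
+kp^k\cdot\mathbf 1\Bigl\{\sum_{i\in I}a_i<0\Bigr\}.
\end{equation}
In particular, a solution of $k$-SUM makes the instance feasible at level $\alpha$.

Conversely, put $\eps:=p^k/2$, and let $\w\in\Delta$ satisfy
$\pi(\w)\le\alpha+\eps$. A base sum above $R$ needs a loss $H$ or two nonzero
losses. Thus $\alpha\le kp+\frac{k^2}2(4kp)^2=(k+0.08)p$, and
\[
\alpha+\eps\le(k+0.1)p<\min\bigl\{2kp,\ 1-(1-p)^{k+1}\bigr\}.
\]
The first term of the minimum forces $y_iR\le b$, that is, $y_i\le1+1/(4kR)$, for
all $i$. The second shows that at most $k$ assets have $y_iH>b$. Let $I$ index the
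$k$ largest weights. The other $y_i$ sum to at most $nb/H\le1/(4kR)$. Since
$\sum_iy_i=k$, every $i\in I$ has $y_i\ge1-1/(4R)$. As
$(1-1/(4R))(R+1)\ge R+1/2>b$, every shortfall of the equally weighted portfolio on
$I$ is a shortfall of $\w$. Hence \eqref{eq:ksum} is at most $\alpha+\eps$, which
forces $\sum_{i\in I}a_i=0$. Because $\alpha$ and $\eps$ depend only on $k$, the
supposed algorithm would place $k$-SUM in $\mathrm{FPT}$.

(ii) Take a graph and an integer $k$ as above. We work on $\Delta$ with $\rmin=0$,
and write $I(\w):=\{i:w_i\ge1/k\}$.

For $K$ and $m$, use $S\le5n/2$ equally likely scenarios: the vector
$\mathbf e_i-\mathbf 1/k$ for each vertex $i$, and
$\mathbf 1/k-\mathbf e_i-\mathbf e_j$ for each edge $\{i,j\}$. This law is a factor
model with $m=n$, and also one with $K=S$. Put $\alpha:=(n-k)/S$. Equal weights on
an independent set of size $k$ have shortfall probability $\alpha$. Any $\w$ falls
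short for each vertex outside $I(\w)$ and each edge inside $I(\w)$. The number of
these scenarios is at least $n$ minus the independence number. If that number is at
most $k-\eps_0n$, then $\pi(\w)\ge\alpha+2\eps_0/5$ for all $\w\in\Delta$.

For $q$, impose the side constraint $w_i+w_j\le1/k$ for each edge, so that $I(\w)$
is an independent set. Let $\xi_i:=\beta_i-1/k$, where the $\beta_i$ are independent
Bernoulli variables with parameter $p/n$ and $p:=\eps_0/2$. Put
$p_1:=(p/n)(1-p/n)^{n-1}\ge p/(2n)$ and $\alpha:=1-kp_1$. Two or more of the
$\beta_i$ equal $1$ with probability at most $p^2/2$, so
\[
|I(\w)|\,p_1\ \le\ 1-\pi(\w)\ \le\ |I(\w)|\,p_1+p^2/2 .
\]
Equal weights on an independent set of size $k$ are thus feasible at level $\alpha$.
If the independence number is at most $k-\eps_0n$, then every $\w$ that meets the
side constraints has
$\pi(\w)\ge\alpha+\eps_0p/2-p^2/2=\alpha+\eps_0^2/8$. Any $\eps<\eps_0^2/8$ works in
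all three cases.
\end{proof}

\section{Conclusions}

Local methods for the VaR constrained portfolio problem are commonly motivated by
the skewness and the heavy tails of returns. We have shown that these features do
not prevent a global guarantee in polynomial time. With fixed numbers of factors,
regimes and linear side constraints, and with conditionally independent specific
returns of any finitely supported laws, the optimal expected return can be matched
at the original threshold. The only loss is a fixed, arbitrarily small increase of
the level $\alpha$. By Theorem~\ref{thm:hard}, such a guarantee becomes NP-hard to
achieve when the dependence between the assets or the number of side constraints is
unrestricted.

Two questions remain open. The degree of our polynomial is $O(\eps^{-32})$. It
cannot be constant unless $\mathrm{FPT}=\mathrm W[1]$, but we have not determined
its true order, nor the number of funds that is really needed. It would also be
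useful to know whether the fund structure helps in practice, for instance by letting
a difference-of-convex method alternate between the holdings of a few funds and the
assignment of assets to them.

\section*{References}
\begin{enumerate}\small\setlength{\itemsep}{0pt}
\item Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex
optimization. \emph{Math. Oper. Res.} 1, 225--245.
\item Babat, O., Vera, J. C. and Zuluaga, L. F. (2018). Computing near-optimal
Value-at-Risk portfolios using integer programming techniques. \emph{European J.
Oper. Res.} 266. arXiv:2107.07339.
\item Benati, S. and Rizzi, R. (2007). A mixed integer linear programming
formulation of the optimal mean/Value-at-Risk portfolio problem. \emph{European J.
Oper. Res.} 176, 423--434.
\item Berman, P. and Karpinski, M. (1999). On some tighter inapproximability
results. \emph{Proc. ICALP}.
\item Bhalgat, A., Goel, A. and Khanna, S. (2011). Improved approximation results
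for stochastic knapsack problems. \emph{Proc. SODA}.
\item Daskalakis, C., De, A., Diakonikolas, I., Moitra, A. and Servedio, R. A.
(2014). A polynomial-time approximation scheme for fault-tolerant distributed
storage. \emph{Proc. SODA}.
\item De, A. (2018). Boolean function analysis meets stochastic optimization: An
approximation scheme for stochastic knapsack. \emph{Proc. SODA}.
\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density
Estimation}. Springer.
\item Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and
completeness II: On completeness for W[1]. \emph{Theoret. Comput. Sci.} 141,
109--131.
\item Esseen, C.-G. (1968). On the concentration function of a sum of independent
random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Fernandez de la Vega, W. and Lueker, G. S. (1981). Bin packing can be solved
within $1+\eps$ in linear time. \emph{Combinatorica} 1, 349--355.
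\item Goel, A. and Indyk, P. (1999). Stochastic load balancing and related problems.
\emph{Proc. FOCS}.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit
theorem. \emph{Ann. Probab.} 38, 1672--1689.
\item Gordy, M. B. (2003). A risk-factor model foundation for ratings-based bank
capital rules. \emph{J. Financial Intermediation} 12, 199--232.
\item Henrion, R. (2007). Structural properties of linear probabilistic constraints.
\emph{Optimization} 56, 425--440.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Huber, B. and Sturmfels, B. (1995). A polyhedral method for solving sparse
polynomial systems. \emph{Math. Comp.} 64, 1541--1555.
\item Kleinberg, J., Rabani, Y. and Tardos, \'E. (2000). Allocating bandwidth for
bursty connections. \emph{SIAM J. Comput.} 30, 191--217.
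\item Kolmogorov, A. N. (1956). Two uniform limit theorems for sums of independent
random variables. \emph{Theory Probab. Appl.} 1, 384--394.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial
distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\item Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson
approximation. \emph{Proc. STOC}.
\item Li, Z., Jiang, N. and Jiang, R. (2026). Solving chance constrained programs
via a penalty based difference of convex approach. arXiv:2603.13129.
\item Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance
constrained programs. \emph{SIAM J. Optim.} 17, 969--996.
\item Nguyen, T. T. V. (2026). Multi-period Value-at-Risk constrained portfolio
optimization via DC programming. arXiv:2608.13748.
\item Pang, J.-S. and Leyffer, S. (2004). On the global minimization of the
Value-at-Risk. arXiv:math/0401063.
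\item Ross, S. A. (1978). Mutual fund separation in financial theory: The separating
distributions. \emph{J. Econom. Theory} 17, 254--286.
\item Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences.
\emph{Econometrica} 37, 25--38.
\item Thormann, M.-L., Vuong, P. T. and Zemkoho, A. B. (2024). The boosted
difference of convex functions algorithm for Value-at-Risk constrained portfolio
optimization. arXiv:2402.09194.
\item Tobin, J. (1958). Liquidity preference as behavior towards risk. \emph{Rev.
Econom. Stud.} 25, 65--86.
\item Wang, P., Jiang, R., Kong, Q. and Balzano, L. (2023). A proximal DC algorithm
for sample average approximation of chance constrained programming.
arXiv:2301.00423.
\item Wozabal, D. (2012). Value-at-Risk optimization using the difference of convex
algorithm. \emph{OR Spectrum} 34, 861--883.
\end{enumerate}

\end{document}
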